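\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\title{On Finding Stationary Points of Convex Risks:\\ Smoothness-Free Sample Complexity and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent How many samples are needed to find a point at which a convex population risk has a subgradient of norm at most $\epsilon$? The known general bounds grow with the smoothness constant of the risk, and this dependence had been removed only in dimension one. The usual tools break down in dimension two, where subdifferentials already fail to converge uniformly. We determine when smoothness can be dispensed with. First, empirical risk minimization with a random linear tilt finds an $\epsilon$-stationary point with probability $1-\delta$ from $\mathcal{O}(G^2(d+\log(1/\delta))/\epsilon^2)$ samples, for arbitrary convex $G$-Lipschitz losses on $\R^d$ and in every norm. No better bound holds for all norms. In the Euclidean norm, $\mathcal{O}(\sqrt d\,G^2/\epsilon^2+dG/\epsilon)$ samples suffice in expectation, and the method extends to bounded-variance and weakly convex losses. Second, no bound can be free of both smoothness and dimension. For an $H$-smooth risk with a minimizer of norm at most $D$ and gradient variance $\sigma^2$, every learner needs $\Omega(\sigma^2\epsilon^{-2}\log(HD/\epsilon))$ samples in high dimension. We also show that the square of this logarithm suffices, where the cube was known. The smoothness-free bounds rest on a stability property of the \emph{law} of the tilted minimizer, which holds however large the curvature is.
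\end{abstract}

\subparagraph{Key words.} Stochastic convex optimization, Stationary points, Sample complexity, Non-smooth optimization, Algorithmic stability, Objective perturbation

\section{Introduction}

In many convex learning problems the quantity of interest is a gradient rather than a function value. The gradient of the pinball risk is the coverage error of a quantile estimate. The gradient of a Lagrange dual is the amount by which the constraints are violated. When the parameter is a vector of prices, the gradient measures the mismatch of supply and demand. These risks can have kinks, so a point of nearly optimal value, or even a point very close to the minimizer, may have a large gradient.

Formally, let $f(w;z)$ be a loss that is convex in $w\in\R^d$, and let
\begin{equation}\label{eq:problem}
F(w):=\E_{z\sim\mathcal D}[f(w;z)],\qquad s_F(w):=\min\{\|g\|_*:\ g\in\partial F(w)\}.
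\end{equation}
A learner knows $f$, receives $S=(z_1,\dots,z_n)\sim\mathcal D^n$, and must return an \emph{$\epsilon$-stationary point}, meaning a point $\hat w$ with $s_F(\hat w)\le\epsilon$. It may process the sampled functions in any way. We ask whether the number of samples it needs has to depend on how smooth $F$ is.

\subsection{Review of Known Guarantees}

The sample complexity of this task was studied by \citet{foster2019} in the following Euclidean model.

\begin{definition}[$(\sigma,H,D)$-problem]\label{def:model}
The losses are convex and differentiable, $F$ is finite, and $\E|\nabla f(w;z)-\nabla F(w)|^2\le\sigma^2$ for all $w$, where $|\cdot|$ is the Euclidean norm. The gradient $\nabla F$ is $H$-Lipschitz, and $F$ has a minimizer $w^*$ with $|w^*|\le D$. We allow $H=\infty$ and write $\kappa:=HD/\epsilon$.
\end{definition}

Building on the recursive regularization of \citet{allenzhu2018}, they proved that $\mathcal O(\sigma^2\epsilon^{-2}\log^3\kappa)$ samples suffice in any dimension and that $\Omega(\sigma^2\epsilon^{-2})$ are necessary. Smoothness appears in their upper bound but not in their lower bound. They also showed that it can be removed from the upper bound when $d=1$.

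\medskip\noindent\textbf{Open issues and motivation.} These results leave two questions.
\begin{itemize}
\item \textbf{Fixed dimension.} General uniform convergence bounds for gradients require smoothness \citep{mei2018}. This is not an artifact: uniform laws of large numbers fail for subdifferentials of convex functions in the plane \citep{tian2025}. \citet{areces2026} study the criterion \eqref{eq:problem} for non-smooth losses, and exhibit Lipschitz convex losses that have highly non-stationary empirical minimizers at every sample size. To our knowledge, for no $d\ge2$ was a sample size known that suffices for all $1$-Lipschitz convex problems. \emph{Is there such a sample size, and how large is it?}
\item \textbf{Unrestricted dimension.} A factor $\log\kappa$ is necessary for algorithms that see one stochastic gradient per sample \citep{foster2019}. That lower bound comes from noisy binary search and does not apply to learners that see whole functions. \emph{Does the dimension-free sample complexity depend on smoothness at all?}
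\end{itemize}

\subsection{Our Contributions}

The answer to both questions is yes. A learner can avoid paying for smoothness or for dimension, but not for both.

\medskip\noindent\textbf{Main results without smoothness.} We analyze empirical risk minimization (ERM) with a random linear term added to the objective. For $G$-Lipschitz convex losses in an arbitrary norm, Theorem~\ref{thm:main} and Corollary~\ref{cor:unconstrained} give, with probability $1-\delta$,
\begin{equation}\label{eq:intro}
s_F(\hat w)\lesssim G\sqrt{\frac{d+\log(1/\delta)}{n}}.
\end{equation}
Convex constraints are allowed, and no logarithmic factor is hidden. Proposition~\ref{prop:tight} g a matching lower bound for the $\ell_\infty$ norm. In the Euclidean norm a Gaussian tilt does better, with expected error $\mathcal O(G(d^{1/4}/\sqrt n+d/n))$ (Theorem~\ref{thm:euclid}). Theorem~\ref{thm:variance} proves \eqref{eq:intro} with $\sigma$ in place of $G$ for every $(\sigma,\infty,D)$-problem.

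\medskip\noindent\textbf{Main results without a bound on the dimension.} For $\epsilon\le\sigma/3$ and $\kappa$ above an absolute constant, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the dimension-free sample complexity $n^*$ of $(\sigma,H,D)$-problems satisfies
\[
\frac{\sigma^2}{\epsilon^2}\log\kappa\ \lesssim\ n^*\ \lesssim\ \frac{\sigma^2}{\epsilon^2}\log^2\kappa .
\]

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l l l c c|}
\hline
Work & Setting & Samples & Free of $H$ & Free of $d$\\
\hline
\citet{foster2019} & Variance, $\ell_2$ & $\mathcal O(\sigma^2\epsilon^{-2}\log^3\kappa)$ & no & yes\\
Theorem~\ref{thm:upper} & Variance, $\ell_2$ & $\mathcal O(\sigma^2\epsilon^{-2}\log^2\kappa)$ & no & yes\\
Theorem~\ref{thm:main} & Lipschitz, any norm & $\mathcal O(dG^2\epsilon^{-2})$ & yes & no\\
Theorem~\ref{thm:euclid} & Lipschitz, $\ell_2$ & $\mathcal O(\sqrt d\,G^2\epsilon^{-2}+dG\epsilon^{-1})$ & yes & no\\
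Theorem~\ref{thm:variance} & Variance, $\ell_2$ & $\mathcal O(d\sigma^2\epsilon^{-2})$ & yes & no\\
\hline
\citet{foster2019} & Variance, $\ell_2$ & $\Omega(\sigma^2\epsilon^{-2})$ & & \\
Theorem~\ref{thm:lower} & Variance, $\ell_2$, large $d$ & $\Omega(\sigma^2\epsilon^{-2}\log\kappa)$ & & \\
Proposition~\ref{prop:tight} & Lipschitz, $\ell_\infty$ & $\Omega(dG^2\epsilon^{-2})$ & & \\
\hline
\end{tabular}
\caption{Samples for finding an $\epsilon$-stationary point of a convex risk with constant probability.}\label{tab:comparison}
\end{table}

\medskip\noindent\textbf{Comparison with prior results.} Table~\ref{tab:comparison} lists the bounds. The three smoothness-free rows cover problems on which the earlier bound is infinite, and both dimension-free bounds of \citet{foster2019} are improved. Two quantitative gaps remain in the Euclidean norm. We do not determine the power of $\log\kappa$, which lies between one and two. Nor do we determine the smoothness-free dependence on $d$, which for fixed $\epsilon$ lies between $\log d$ and $d$.

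\medskip\noindent\textbf{Paper organization.} Section~\ref{sec:free} contains the smoothness-free results and Section~\ref{sec:dimfree} the dimension-free ones. Section~\ref{sec:related} discusses related work and the origins of our tools, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Stationarity without Smoothness}\label{sec:free}

\textbf{Notations.} We write $\|\cdot\|$ for an arbitrary norm on $\R^d$, $\|\cdot\|_*$ for its dual, and $|\cdot|$ for the Euclidean norm. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. For $\delta\in(0,1)$ we put
\[
m:=d+\log(2/\delta).
\]
Losses are jointly measurable. Subtracting $f(0;z)$ changes neither minimizers nor subgradients, so Lipschitz losses need no integrability assumption. A regularizer $r:\R^d\to\R\cup\{+\infty\}$ is \emph{admissible} if it is proper, closed and convex, and $r(w)/|w|\to\infty$ as $|w|\to\infty$. Examples are $\frac\lambda2\|w\|^2$ and the indicator of a compact convex set. We set $\Phi:=F+r$ and define $s_\Phi$ as in \eqref{eq:problem}, with value $+\infty$ where $\partial\Phi$ is empty.

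\begin{definition}[Tilted ERM]\label{def:term}
Given an admissible $r$ and a probability density $\pi$ on $\R^d$, draw $b\sim\pi$ independently of $S$ and return
\[
\hat w=\argmin_{w\in\R^d}\Big\{L_S(w)-\langle b,w\rangle\Big\},\qquad L_S(w):=\sum_{i=1}^nf(w;z_i)+n\,r(w).
\]
The \emph{norm tilt} of scale $\tau$ is $\pi(b)\propto e^{-\|b\|_*/\tau}$. The \emph{Gaussian tilt} of scale $\tau$ is $\mathcal N(0,\tau^2I)$.
\end{definition}

This is the objective perturbation method of private learning \citep{chaudhuri2011,kifer2012}. For Lipschitz losses the minimizer exists and is almost surely unique. Indeed, the set of minimizers is $\partial L_S^*(b)$, and the conjugate $L_S^*$ is finite and convex, hence differentiable almost everywhere.

\subsection{Results for General Norms}

Our first theorem needs only convexity and the Lipschitz property.

\begin{theorem}\label{thm:main}
Let every $f(\cdot;z)$ be convex and $G$-Lipschitz with respect to $\|\cdot\|$, let $r$ be admissible, and let $n\ge16m$. With the norm tilt of scale $\tau=G\sqrt{n/m}$, tilted ERM satisfies, with probability at least $1-\delta$,
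\[
s_\Phi(\hat w)\le7G\sqrt{\frac{d+\log(2/\delta)}{n}}.
\]
\end{theorem}
\begin{proof}
For smooth losses and a smooth, strongly convex $r$, the output has density $\pi(\nabla L_S(w))\det\nabla^2L_S(w)$ given $S$. We read this formula in reverse, as describing the sample given that $\hat w=w$. The first factor depends only weakly on each example. The second can depend on an example arbitrarily strongly, but by convexity it is a sum of \emph{nonnegative} terms, each involving at most $d$ examples. So the conditional law of the sample is a mixture, and in each component all but $d$ examples still concentrate. No bound on the Hessians enters, and the estimate therefore survives the passage to non-smooth limits. Appendix~\ref{app:main} gives the full proof.
\end{proof}

The regularizer serves only to guarantee that a minimizer exists, and it can be as weak as desired.

\begin{corollary}\label{cor:unconstrained}
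In the setting of Theorem~\ref{thm:main}, suppose that $F$ has a minimizer of norm at most $D$. Take $r=\frac\lambda2\|\cdot\|^2$ with any $0<\lambda\le\frac GD\sqrt{m/n}$. Then $s_F(\hat w)\le24G\sqrt{m/n}$ with probability at least $1-\delta$.
\end{corollary}

As a statement about all norms, this rate is optimal.

\begin{proposition}\label{prop:tight}
Let $\|\cdot\|$ be the $\ell_\infty$ norm, $\delta\le1/64$ and $n\ge16m$. For every learner there is a convex $G$-Lipschitz problem with a minimizer of norm $1$ on which $s_F(\hat w)\gtrsim G\sqrt{m/n}$ with probability greater than $\delta$.
\end{proposition}
\begin{proof}
This is a standard testing argument, given in Appendix~\ref{app:tight}.
\end{proof}

\begin{remark}
The guarantee concerns the subdifferential at $\hat w$ itself. If $F$ has a single $\epsilon$-stationary point, then $\mathcal O(mG^2/\epsilon^2)$ samples recover that point exactly. For this reason the empirical problem must in general be solved exactly. When $F$ is $H$-smooth, any point within $\epsilon/H$ of $\hat w$ is as good up to an additive $\epsilon$, so smoothness affects only the precision of the computation.
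\end{remark}

\subsection{Results for the Euclidean Norm}

From here on $\|\cdot\|=|\cdot|$ in the main text. A Gaussian tilt now improves the dependence on $d$.

\begin{theorem}\label{thm:euclid}
Let every $f(\cdot;z)$ be convex and $G$-Lipschitz, and let $r$ be admissible. With the Gaussian tilt of scale $\tau=G\sqrt n/d^{1/4}$, tilted ERM satisfies
\[
\E[s_\Phi(\hat w)]\le\frac{8G\,d^{1/4}}{\sqrt n}+\frac{4Gd}{n}.
\]
\end{theorem}
\begin{proof}
We show that deleting one example changes the law of $\hat w$ by at most $d/n+\sqrt e\,G/\tau$ in total variation, on average over the example (Lemma~\ref{lem:tv}). The difficulty is that the deleted gradient depends on $\hat w$, hence on $b$, so the bound for a Gaussian under a fixed shift does not apply. We control a high moment of the likelihood ratio by recognizing it in the density of another tilted ERM, one in which the deleted example has a large positive weight. A leave-one-out argument for gradients finishes the proof. See Appendix~\ref{app:euclid}.
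\end{proof}

The losses in Definition~\ref{def:model} need not be Lipschitz. For $\Gamma>0$ define the \emph{clipped loss}
\begin{equation}\label{eq:clip}
\tilde f(w;z):=\sup\big\{f(y;z)+\langle\nabla f(y;z),w-y\rangle:\ y\in\R^d,\ |\nabla f(y;z)|<\Gamma\big\},
\end{equation}
with $\tilde f(\cdot;z):=0$ if no such $y$ exists. It is convex and $\Gamma$-Lipschitz.

\begin{theorem}\label{thm:variance}
Consider a $(\sigma,\infty,D)$-problem with $\sigma>0$, and let $n\ge1800m$. Set $\Gamma=\sigma\sqrt{n/m}$ and $r=\frac\lambda2|\cdot|^2$ with $0<\lambda\le\frac\sigma D\sqrt{m/n}$. Run tilted ERM on the clipped losses with the norm tilt of scale $48\Gamma$. Then, with probability at least $1-\delta$,
\[
|\nabla F(\hat w)|\lesssim\sigma\sqrt{\frac{d+\log(2/\delta)}{n}}.
\]
\end{theorem}
\begin{proof}
Clipping has small bias wherever $|\nabla F|\le\Gamma/2$, and monotonicity shows that it creates no spurious stationary points elsewhere. A second-moment version of Theorem~\ref{thm:main} then applies. See Appendix~\ref{app:variance}.
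\end{proof}

\begin{remark}
\citet{foster2019} measure the error in expectation. Theorem~\ref{thm:euclid} is of that form. Theorem~\ref{thm:variance} holds with high probability and makes no claim about the size of the gradient on its failure event.
\end{remark}

Finally, call $h$ \emph{$\nu$-weakly convex} if $h+\frac\nu2|\cdot|^2$ is convex, and let $\partial h$ be its Clarke subdifferential. The standard guarantee for such losses is a point \emph{near} an $\epsilon$-stationary point \citep{davis2019}. One tilted proximal step turns it into an $\epsilon$-stationary point.

\begin{corollary}\label{cor:weak}
Let every $f(\cdot;z)$ be $G$-Lipschitz and $\nu$-weakly convex with $\nu>0$, and let $F(0)-\inf F\le\Delta$. There is a learner that uses $2n$ samples and satisfies
\[
\E[s_F(\hat w)]\lesssim\Big(\frac{\nu\Delta G^2}{n}\Big)^{1/4}+\frac{G\,d^{1/4}}{\sqrt n}+\frac{Gd}{n}.
\]
\end{corollary}
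\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

\section{Stationarity without a Bound on the Dimension}\label{sec:dimfree}

For the excess risk of Lipschitz convex problems in the Euclidean norm, the sample complexity depends on neither smoothness nor dimension \citep{shalev2010}. We now show that stationarity behaves differently.

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $G,H,D>0$ and $0<\epsilon\le G/3$. Put $K:=\min\{d\epsilon^2/G^2,\ \kappa^2\}$ and suppose that
\[
1\le n\le\frac{G^2}{8\epsilon^2}\log\frac{K}{128}.
\]
For every randomized learner there is a $(G,H,D)$-problem on $\R^d$, with $G$-Lipschitz losses, on which $|\nabla F(\hat w)|\ge1.4\,\epsilon$ with probability at least $3/4$. In particular $\E|\nabla F(\hat w)|>\epsilon$.
\end{theorem}
\begin{proof}
Each example reveals a random fraction $4\epsilon^2/G^2$ of the coordinates of the minimizer, and its loss is a smoothed Euclidean distance on those coordinates. The risk is then sharp: its gradient is small only if almost every coordinate is right. The logarithm is the coupon collector's cost of seeing almost every coordinate. See Appendix~\ref{app:lower}.
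\end{proof}

\begin{remark}
Letting $d\to\infty$ shows that the factor $\log\kappa$ is a statistical cost, paid by every learner. Letting $H\to\infty$ shows that any smoothness-free bound must grow with $d$.
\end{remark}

\subsection{Upper Bound}

Let $w_0=0$, split the sample into $T$ batches $S_1,\dots,S_T$ of size $B$, and run the minibatch proximal point iteration
\begin{equation}\label{eq:prox}
w_k=\argmin_w\Big\{\frac1B\sum_{z\in S_k}f(w;z)+\frac{\lambda_k}2|w-w_{k-1}|^2\Big\},\qquad\lambda_k=2^{k-1}\frac{\epsilon}{2D}.
\end{equation}

\begin{theorem}\label{thm:upper}
Consider a $(\sigma,H,D)$-problem with $\epsilon\le\sigma$ and $2\le\kappa<\infty$. Set $T=1+\lceil\log_2(2\kappa)\rceil$ and $B=\lceil36T\sigma^2/\epsilon^2\rceil$. Then $\E|\nabla F(w_T)|\le\epsilon$, and the number of samples is $TB\lesssim\sigma^2\epsilon^{-2}\log^2\kappa$.
\end{theorem}
\begin{proof}
Recursive regularization keeps all earlier proximal terms, and its analysis adds the errors of the $T$ phases. Iteration \eqref{eq:prox} keeps only the latest term. Monotonicity of $\nabla F$ then shows that the \emph{squares} of the errors add, which saves a factor $T$ in the sample size. See Appendix~\ref{app:upper}.
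\end{proof}

\section{Additional Related Work}\label{sec:related}

\textbf{Generalization of gradients.} Uniform convergence of gradients is known under smoothness \citep{mei2018} and for structured models \citep{foster2018}. For general weakly convex losses, \citet{davis2022} prove that the graphs of the empirical and population subdifferentials are close. This locates a stationary point near the output, but does not control the subdifferential at the output. Leave-one-out arguments \citep{bousquet2002} were applied to gradients by \citet{yuan2022} and \citet{lei2023}, who use smoothness to convert a distance between outputs into an error in the gradient. The proof of Theorem~\ref{thm:euclid} runs the same kind of argument with total variation in place of distance.

\medskip\noindent\textbf{Objective perturbation.} The algorithm and its change-of-variables formula are due to \citet{chaudhuri2011}, the Gaussian version to \citet{kifer2012}, and the noise distribution for general norms to \citet{hardt2010}. Privacy must hold for every example, so these analyses bound the ratio of Jacobians using smoothness and strong convexity. \citet{redberg2021} express per-instance privacy losses through leverage scores. We need only an average over examples, which convexity alone controls. The dependence between a Gaussian tilt and the deleted gradient is a known obstacle beyond generalized linear losses \citep{redberg2023}. That stability of the output law implies generalization is a basic principle of adaptive data analysis \citep{dwork2015,bassily2016}, and reasoning about the sample given the output appears in \citet{jung2020}.

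\medskip\noindent\textbf{Other tools.} The role of ``at most $d$ examples'' in Theorem~\ref{thm:main} parallels that of support constraints in scenario optimization \citep{calafiore2005}. The loss in Theorem~\ref{thm:lower} adapts the missing-coordinates example of \citet{shalev2010}, which was designed to defeat ERM for the excess risk. Minibatch proximal iterations were analyzed for the excess risk by \citet{wang2017}, and geometrically increasing proximal weights were used for that criterion by \citet{feldman2020}.

\section{Conclusion}\label{sec:conclusion}

Smoothness is statistically unnecessary for finding stationary points of convex risks in any fixed dimension. A random tilt makes ERM attain the optimal norm-independent rate, even though subdifferentials do not converge uniformly. When the dimension is unrestricted, every learner must pay at least a logarithm of the smoothness constant. In the Euclidean norm, the exact power of this logarithm and the exact smoothness-free dependence on $d$ remain open.

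\begin{thebibliography}{99}\small

\bibitem[Allen-Zhu(2018)]{allenzhu2018} Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.

\bibitem[Areces et~al.(2026)]{areces2026} F.~Areces, J.~Duchi, and M.~Sommers. Finding a stationary point of a stochastic convex problem. arXiv:2607.06883, 2026.

\bibitem[Bassily et~al.(2016)]{bassily2016} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. \emph{STOC}, 2016.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet2002} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.

\bibitem[Calafiore and Campi(2005)]{calafiore2005} G.~Calafiore and M.~Campi. Uncertain convex programs: Randomized solutions and confidence levels. \emph{Mathematical Programming}, 2005.

\bibitem[Chaudhuri et~al.(2011)]{chaudhuri2011} K.~Chaudhuri, C.~Monteleoni, and A.~Sarwate. Differentially private empirical risk minimization. \emph{JMLR}, 2011.

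\bibitem[Davis and Drusvyatskiy(2019)]{davis2019} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 2019.

\bibitem[Davis and Drusvyatskiy(2022)]{davis2022} D.~Davis and D.~Drusvyatskiy. Graphical convergence of subgradients in nonconvex optimization and learning. \emph{Mathematics of Operations Research}, 2022.

\bibitem[Dwork et~al.(2015)]{dwork2015} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.

\bibitem[Feldman et~al.(2020)]{feldman2020} V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in linear time. \emph{STOC}, 2020.

\bibitem[Foster et~al.(2018)]{foster2018} D.~Foster, A.~Sekhari, and K.~Sridharan. Uniform convergence of gradients for non-convex learning and optimization. \emph{NeurIPS}, 2018.

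\bibitem[Foster et~al.(2019)]{foster2019} D.~Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. \emph{COLT}, 2019.

\bibitem[Hardt and Talwar(2010)]{hardt2010} M.~Hardt and K.~Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.

\bibitem[Jung et~al.(2020)]{jung2020} C.~Jung, K.~Ligett, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi, and M.~Shenfeld. A new analysis of differential privacy's generalization guarantees. \emph{ITCS}, 2020.

\bibitem[Kifer et~al.(2012)]{kifer2012} D.~Kifer, A.~Smith, and A.~Thakurta. Private convex empirical risk minimization and high-dimensional regression. \emph{COLT}, 2012.

\bibitem[Lei(2023)]{lei2023} Y.~Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. \emph{COLT}, 2023.

\bibitem[Mei et~al.(2018)]{mei2018} S.~Mei, Y.~Bai, and A.~Montanari. The landscape of empirical risk for nonconvex losses. \emph{Annals of Statistics}, 2018.

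\bibitem[Redberg and Wang(2021)]{redberg2021} R.~Redberg and Y.-X.~Wang. Privately publishable per-instance privacy. \emph{NeurIPS}, 2021.

\bibitem[Redberg et~al.(2023)]{redberg2023} R.~Redberg, A.~Koskela, and Y.-X.~Wang. Improving the privacy and practicality of objective perturbation for differentially private linear learners. \emph{NeurIPS}, 2023.

\bibitem[Shalev-Shwartz et~al.(2010)]{shalev2010} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 2010.

\bibitem[Tian and Royset(2025)]{tian2025} L.~Tian and J.~Royset. Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv preprint, 2025.

\bibitem[Wang et~al.(2017)]{wang2017} J.~Wang, W.~Wang, and N.~Srebro. Memory and communication efficient distributed stochastic optimization with minibatch prox. \emph{COLT}, 2017.

\bibitem[Yuan and Li(2022)]{yuan2022} X.-T.~Yuan and P.~Li. On convergence of FedProx: Local dissimilarity invariant bounds, non-smoothness and beyond. \emph{NeurIPS}, 2022.

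\bibitem[Yurinskii(1976)]{yurinskii1976} V.~Yurinskii. Exponential inequalities for sums of random vectors. \emph{Journal of Multivariate Analysis}, 1976.

\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

We collect four elementary lemmas, proved in Appendix~\ref{app:prelim-proofs}. The first says in two ways that a determinant is shared among only $d$ of its summands.

\begin{lemma}\label{lem:det}
Let $A_1,\dots,A_n$ be positive semidefinite $d\times d$ matrices.
\begin{enumerate}
\item[(a)] $\det(\sum_iA_i)=\sum_{I\subseteq[n],\,|I|\le d}Q_I$, where $Q_I\ge0$ is a continuous function of $(A_i)_{i\in I}$ alone.
\item[(b)] If $A\succ0$ and $A\succeq\sum_iA_i$, then $\sum_i\big(\det A-\det(A-A_i)\big)\le d\det A$.
\end{enumerate}
\end{lemma}

The second follows from the martingale method of \citet{yurinskii1976}.

\begin{lemma}\label{lem:mgf}
Let $X_1,\dots,X_N$ be independent with $\|X_i\|_*\le G$ and $\E\|X_i\|_*^2\le M$, and let $X=\sum_iX_i$. If $\psi$ is $\beta$-Lipschitz with respect to $\|\cdot\|_*$ and $2\beta G\le1$, then $\E e^{\psi(X)}\le\exp(\E\psi(X)+N\beta^2M)$.
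\end{lemma}

Call a pair $(f,r)$ \emph{regular} if every $f(\cdot;z)$ is convex, $G$-Lipschitz and $C^2$, and $r$ is strongly convex and $C^2$. The third lemma reduces the analysis to regular pairs. Let $\phi_k$ be a smooth even probability density supported in $\{|w|\le1/k\}$.

\begin{lemma}\label{lem:smooth}
Let the losses be convex and $G$-Lipschitz, let $r$ be admissible, and put $f_k(\cdot;z):=f(\cdot;z)*\phi_k$. There are regularizers $r_k$ such that each $(f_k,r_k)$ is regular and the following holds. Let $\Phi_k$ be the regularized risk of $(f_k,r_k)$, and let $\hat w_k$ be its tilted ERM, computed from the same $S$ and $b$ as $\hat w$. Then, almost surely,
\[
\hat w_k\to\hat w\qquad\text{and}\qquad s_\Phi(\hat w)\le\liminf_{k\to\infty}\|\nabla\Phi_k(\hat w_k)\|_*.
\]
\end{lemma}

The last lemma removes a weak regularizer. It is stated for an arbitrary reference point $w^\circ$, which need not be a minimizer.

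\begin{lemma}\label{lem:reg}
Let $h:\R^d\to\R$ be convex, let $\Psi=h+\frac\lambda2\|\cdot\|^2$, and let $\|w^\circ\|\le D$. Then $s_h(w)\le3s_\Psi(w)+2s_h(w^\circ)+3\lambda D$ for every $w$.
\end{lemma}

\section{Proofs for Section~\ref{sec:free}}

We start with two facts about a regular pair. First, the gradient of a strongly convex $C^2$ function is a diffeomorphism of $\R^d$. Since $\nabla L_S(\hat w)=b$, the density of $\hat w$ given $S$ is
\begin{equation}\label{eq:density}
\rho_S(w)=\pi(\nabla L_S(w))\,\det\nabla^2L_S(w).
\end{equation}
The right side is a probability density for any strongly convex $C^2$ function in place of $L_S$.

Second, fix a Borel map $u$ with $\|u(w)\|\le1$ and $\langle\nabla\Phi(w),u(w)\rangle=\|\nabla\Phi(w)\|_*$. For instance, let $u(w)$ be the subgradient of $\|\cdot\|_*$ at $\nabla\Phi(w)$ of least Euclidean norm. This map does not depend on the sample. Define
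\[
q(w,z):=\langle\nabla F(w)-\nabla f(w;z),u(w)\rangle,
\]
so that $|q|\le2G$ and $\E_zq(w,z)=0$ for every $w$. Pairing the identity $\nabla L_S(\hat w)=b$ with $u(\hat w)$ gives
\begin{equation}\label{eq:decomp}
\|\nabla\Phi(\hat w)\|_*\le\frac{\|b\|_*}{n}+\frac1n\sum_{i=1}^nq(\hat w,z_i).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We prove a second-moment version, which is also needed for Theorem~\ref{thm:variance}. By the theorems of Rademacher and Fubini, for almost every $w$ the gradient $\nabla f(w;z)$ of a Lipschitz loss exists almost surely.

\begin{lemma}\label{lem:master}
Let the losses be convex and $G$-Lipschitz, and let $r$ be admissible. Let $M$ be a continuous function with $\E\|\nabla f(w;z)\|_*^2\le M(w)$ for almost every $w$. With the norm tilt of scale $\tau\ge4G$, we have with probability at least $1-\delta$
\[
s_\Phi(\hat w)\le\frac{3m\tau}{n}+\frac{4M(\hat w)}{\tau}.
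\]
\end{lemma}

\begin{proof}
Suppose first that $(f,r)$ is regular. The moment bound then holds at every $w$ by continuity. Define
\[
Y(w,S):=\exp\Big(\frac1\tau\sum_{i=1}^nq(w,z_i)-\frac{4nM(w)}{\tau^2}\Big).
\]
We claim that
\begin{equation}\label{eq:claim}
\E\,Y(\hat w,S)\le e^{d/2}.
\end{equation}

Fix $w$ and a set $I\subseteq[n]$ with $|I|\le d$, and condition on $z_I=(z_i)_{i\in I}$. The variable
\[
\log\pi(\nabla L_S(w))+\frac1\tau\sum_{i\notin I}q(w,z_i)
\]
is a function of $X=\sum_{i\notin I}\nabla f(w;z_i)$. Each of its two terms is $(1/\tau)$-Lipschitz in $X$ with respect to $\|\cdot\|_*$. The second term has conditional mean zero, and by Jensen's inequality the first has conditional mean at most $\log\E[\pi(\nabla L_S(w))\mid z_I]$. Moreover, $\frac1\tau\sum_{i\in I}q(w,z_i)\le2Gd/\tau\le d/2$. Lemma~\ref{lem:mgf} with $\beta=2/\tau$ therefore yields
\begin{equation}\label{eq:conditional}
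\E\big[Y(w,S)\,\pi(\nabla L_S(w))\mid z_I\big]\le e^{d/2}\,\E\big[\pi(\nabla L_S(w))\mid z_I\big].
\end{equation}
Next apply Lemma~\ref{lem:det}(a) to $A_i=\nabla^2f(w;z_i)+\nabla^2r(w)$. It gives $\det\nabla^2L_S(w)=\sum_{|I|\le d}Q_I(w,z_I)$ with $Q_I\ge0$. Multiply \eqref{eq:conditional} by $Q_I(w,z_I)$, take expectations and sum over $I$. By \eqref{eq:density}, the result is
\[
\E_S[Y(w,S)\rho_S(w)]\le e^{d/2}\,\E_S[\rho_S(w)].
\]
Integrating over $w$ and using Tonelli's theorem proves \eqref{eq:claim}.

By \eqref{eq:claim} and Markov's inequality, with probability at least $1-\delta/2$,
\[
\frac1n\sum_{i=1}^nq(\hat w,z_i)\le\frac{4M(\hat w)}\tau+\frac{m\tau}n.
\]
The variable $\|b\|_*/\tau$ has the $\mathrm{Gamma}(d,1)$ law, because the volume of a ball of radius $t$ is proportional to $t^d$. Hence $\E e^{\|b\|_*/(2\tau)}=2^d$, and $\Pr(\|b\|_*>2m\tau)\le2^de^{-m}\le\delta/2$. With \eqref{eq:decomp}, this proves the lemma for regular pairs.

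In general, take $(f_k,r_k)$ from Lemma~\ref{lem:smooth}. Since $\nabla f_k=\nabla f*\phi_k$, Jensen's inequality shows that the moment bound holds for $f_k$ with $M_k:=M*\phi_k$. Almost surely $M_k(\hat w_k)\to M(\hat w)$, so
\[
s_\Phi(\hat w)-\frac{4M(\hat w)}\tau\le\liminf_{k\to\infty}\Big(\|\nabla\Phi_k(\hat w_k)\|_*-\frac{4M_k(\hat w_k)}\tau\Big).
\]
If the left side exceeds $3m\tau/n$, then so does the $k$th term on the right for all large $k$. For each $k$ that event has probability at most $\delta$, and Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:unconstrained}]
Since $n\ge16m$, we have $\tau=G\sqrt{n/m}\ge4G$. Lemma~\ref{lem:master} with $M\equiv G^2$ gives the theorem. For the corollary, apply Lemma~\ref{lem:reg} with $h=F$ and $w^\circ$ a minimizer of $F$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

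\begin{proof}
Fix $N\le d$, $\alpha\in(0,1/2]$ and $\theta\in\{\pm1\}^N$. Let $z=(j,y)$, where $j$ is uniform on $[N]$ and $y\in\{\pm1\}$ has conditional mean $\alpha\theta_j$. Let $f(w;z)=G|w_j-y|$. The risk is separable. Its $j$th summand has slope $-G\alpha\theta_j/N$ on $(-1,1)$ and slopes $\pm G/N$ outside. Thus $(\theta,0)$ is a minimizer, and since the dual norm is $\ell_1$,
\[
s_F(w)\ge G\alpha\cdot\frac{\#\{j\le N:\ w_j\ne\theta_j\}}{N}.
\]
Flipping one sign of $\theta$ changes the law of $S$ by a Kullback--Leibler divergence of $\frac nN\alpha\log\frac{1+\alpha}{1-\alpha}\le3n\alpha^2/N$.

Take $N=d$, $\alpha=\frac13\sqrt{d/n}$ and $\theta$ uniform. By Pinsker's inequality, neighboring laws are within total variation $1/2$, so $\Pr(\hat w_j\ne\theta_j)\ge1/4$ for every $j$. The fraction of wrong coordinates is then at least $1/8$ with probability at least $1/7$. Hence, for some $\theta$, we have $s_F(\hat w)\ge\frac G{24}\sqrt{d/n}$ with probability at least $1/7>\delta$.

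Take instead $N=1$ and $\alpha^2=\log(1/(8\delta))/(3n)$. The Bretagnolle--Huber inequality says that a test between two laws at divergence $\mathrm{KL}$ errs under one of them with probability at least $\frac14e^{-\mathrm{KL}}$. So for some $\theta$ we have $s_F(\hat w)\ge G\alpha$ with probability at least $2\delta$. Since $\log(1/(8\delta))\gtrsim\log(2/\delta)$ for $\delta\le1/64$, the larger of the two bounds proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:euclid}}\label{app:euclid}

For a regular pair let $L_{-i}:=L_S-f(\cdot;z_i)$, and let $\rho_{-i}$ be the density \eqref{eq:density} with $L_{-i}$ in place of $L_S$. It does not depend on $z_i$.

\begin{lemma}\label{lem:tv}
For a regular pair, the Gaussian tilt of scale $\tau$, and every sample $S$,
\[
\frac1n\sum_{i=1}^n\int(\rho_S-\rho_{-i})_+\,dw\le\frac dn+\frac{\sqrt e\,G}{\tau}.
\]
\end{lemma}

\begin{proof}
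The left side is at most $1$, so we may assume $t:=\tau/G\ge1$. Introduce the intermediate function
\[
\mu_i(w):=\pi(\nabla L_S(w))\det\nabla^2L_{-i}(w)\ \le\ \rho_S(w).
\]
Lemma~\ref{lem:det}(b) with $A=\nabla^2L_S(w)$ and $A_i=\nabla^2f(w;z_i)$ gives $\sum_i(\rho_S-\mu_i)\le d\rho_S$ pointwise. Therefore
\begin{equation}\label{eq:leverage}
\sum_{i=1}^n\int(\rho_S-\mu_i)\,dw\le d.
\end{equation}

Now fix $i$ and abbreviate $v=\nabla L_{-i}(w)$, $g=\nabla f(w;z_i)$ and $y=\mu_i/\rho_{-i}=\pi(v+g)/\pi(v)$. Completing the square gives
\[
\pi(v)\,y^t=\pi(v+tg)\exp\Big(\frac{(t^2-t)|g|^2}{2\tau^2}\Big)\le\sqrt e\;\pi(v+tg).
\]
Let $L':=L_{-i}+tf(\cdot;z_i)$. It is strongly convex, $\nabla L'=v+tg$, and $\nabla^2L'\succeq\nabla^2L_{-i}$. Hence
\[
\int\rho_{-i}\,y^t\,dw\le\sqrt e\int\pi(\nabla L'(w))\det\nabla^2L'(w)\,dw=\sqrt e.
\]
Bernoulli's inequality gives $(y-1)_+\le y^t/t$, so $\int(\mu_i-\rho_{-i})_+\,dw\le\sqrt e/t$. Combine this with \eqref{eq:leverage} and $(\rho_S-\rho_{-i})_+\le(\rho_S-\mu_i)+(\mu_i-\rho_{-i})_+$.
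\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
By Lemma~\ref{lem:smooth} and Fatou's lemma, it suffices to treat regular pairs. Since $\rho_{-i}$ does not depend on $z_i$, we have $\E\int\rho_{-i}(w)q(w,z_i)\,dw=0$. Using $|q|\le2G$,
\[
\E\,q(\hat w,z_i)=\E\int(\rho_S-\rho_{-i})\,q(w,z_i)\,dw\le4G\;\E\int(\rho_S-\rho_{-i})_+\,dw.
\]
Now \eqref{eq:decomp}, Lemma~\ref{lem:tv} and $\E|b|\le\tau\sqrt d$ give
\[
\E|\nabla\Phi(\hat w)|\le\frac{\tau\sqrt d}{n}+\frac{4Gd}{n}+\frac{4\sqrt e\,G^2}{\tau}.
\]
Substitute $\tau=G\sqrt n/d^{1/4}$ and use $1+4\sqrt e\le8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:variance}}\label{app:variance}

Differentiable convex functions have continuous gradients, so the set $\{w:|\nabla f(w;z)|<\Gamma\}$ is open. On this set $\tilde f(\cdot;z)=f(\cdot;z)$. The supremum in \eqref{eq:clip} may be restricted to rational $y$, so $\tilde f$ is measurable. Let $\tilde F$ be the risk of the clipped losses, and put
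\[
a(w):=\min\{|\nabla F(w)|,\ \Gamma/2\}.
\]

\begin{lemma}\label{lem:clip}
(a) If $|\nabla F(w)|\le\Gamma/2$, then $|g-\nabla F(w)|\le8\sigma^2/\Gamma$ for every $g\in\partial\tilde F(w)$. (b) For every $w$, we have $a(w)\le s_{\tilde F}(w)+8\sigma^2/\Gamma$.
\end{lemma}

\begin{proof}
(a) Write $g_z=\nabla f(w;z)$ and $\xi=g_z-\nabla F(w)$. If $|g_z|\ge\Gamma$, then $|\xi|\ge|g_z|/2\ge\Gamma/2$, and so $\Gamma+|g_z|\le4|\xi|\le8|\xi|^2/\Gamma$. By dominated convergence, directional derivatives satisfy $\tilde F'(w;v)=\E\tilde f'(w;v;z)$. Thus, for every unit vector $v$,
\[
\langle g-\nabla F(w),v\rangle\le\E\big[\tilde f'(w;v;z)-\langle g_z,v\rangle\big]\le\E\big[(\Gamma+|g_z|)\ind\{|g_z|\ge\Gamma\}\big]\le8\sigma^2/\Gamma.
\]

(b) By (a), we may assume $|\nabla F(w)|>\Gamma/2$. Let $y_t$ minimize $tF(y)+\frac12|y-w|^2$. The path $t\mapsto y_t$ is continuous on $[0,\infty)$, starts at $w$, and satisfies $w-y_t=t\nabla F(y_t)$. Proximal maps are nonexpansive and fix $w^*$, so $|w-y_t|\le2|w-w^*|$ and $\nabla F(y_t)\to0$ as $t\to\infty$. Hence there is a $t>0$ with $|\nabla F(y_t)|=\Gamma/2$. Let $v$ be the unit vector along $\nabla F(y_t)$, which is also the direction of $w-y_t$. For $g\in\partial\tilde F(w)$ and $g'\in\partial\tilde F(y_t)$, monotonicity and (a) give
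\[
|g|\ge\langle g,v\rangle\ge\langle g',v\rangle\ge\Gamma/2-8\sigma^2/\Gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
Let $\gamma:=\sigma\sqrt{m/n}=\sigma^2/\Gamma=\Gamma m/n$. Wherever $\tilde f(\cdot;z)$ is differentiable, its gradient has norm at most $\min\{\Gamma,|\nabla f(w;z)|\}$. So for almost every $w$,
\[
\E|\nabla\tilde f(w;z)|^2\le\min\{\Gamma^2,\ \sigma^2+|\nabla F(w)|^2\}\le\sigma^2+2\Gamma a(w)=:M(w),
\]
and $M$ is continuous. Apply Lemma~\ref{lem:master} with $G=\Gamma$ and $\tau=48\Gamma$. With probability at least $1-\delta$,
\[
s_{\tilde F+r}(\hat w)\le144\gamma+\frac\gamma{12}+\frac{a(\hat w)}6.
\]
Lemma~\ref{lem:clip}(a) gives $s_{\tilde F}(w^*)\le8\gamma$. Combining Lemma~\ref{lem:clip}(b) with Lemma~\ref{lem:reg} for $h=\tilde F$ and $w^\circ=w^*$, we obtain
\[
a(\hat w)\le3s_{\tilde F+r}(\hat w)+16\gamma+3\lambda D+8\gamma\le\frac{a(\hat w)}2+\Big(432+\frac14+27\Big)\gamma.
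\]
In the Euclidean norm the constants of Lemma~\ref{lem:reg} can be lowered, and we use this to meet the stated threshold on $n$. Write the least element of $\partial(\tilde F+r)(\hat w)$ as $e=g+\lambda\hat w$ with $g\in\partial\tilde F(\hat w)$, and take $g^*\in\partial\tilde F(w^*)$. With $x:=e-\lambda w^*$, monotonicity gives $\langle g-g^*,x-g\rangle=\lambda\langle g-g^*,\hat w-w^*\rangle\ge0$. So $g$ lies in the ball with diameter $[g^*,x]$, and $|g|\le|x|+|g^*|\le|e|+9\gamma$. By Lemma~\ref{lem:clip}(b),
\[
a(\hat w)\le s_{\tilde F+r}(\hat w)+17\gamma\le162\gamma+\frac{a(\hat w)}6,
\]
so $a(\hat w)\le195\gamma$. Since $\gamma\le\Gamma/1800$, this is less than $\Gamma/2$. Therefore $|\nabla F(\hat w)|=a(\hat w)\le195\,\sigma\sqrt{m/n}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:weak}}\label{app:weak}

\begin{proof}
For a point $\bar w$, let $y$ minimize $F+\nu|\cdot-\bar w|^2$ and put $\gamma:=2\nu|y-\bar w|$. This is the gradient norm of the Moreau envelope of $F$ with parameter $1/(2\nu)$, and $\gamma\le G$. By \citet[Theorem 3.1]{davis2019}, $n$ stochastic subgradient steps with a suitable constant step size produce a random $\bar w$ with $\E\gamma^2\lesssim G\sqrt{\nu\Delta/n}$. Condition on this $\bar w$.

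Let $\mathcal B$ be the closed ball of radius $G/\nu$ about $\bar w$. On $\mathcal B$, the function $h_z:=f(\cdot;z)+\frac\nu2|\cdot-\bar w|^2$ is convex and $2G$-Lipschitz. The formula $\inf_{x\in\mathcal B}\{h_z(x)+2G|w-x|\}$ extends it to $\R^d$ with both properties. Apply Theorem~\ref{thm:euclid} to these losses and the other $n$ samples, with $r$ equal to $\frac\nu2|\cdot-\bar w|^2$ on $\mathcal B$ and $+\infty$ outside. On $\mathcal B$ we have $\Phi=F+\nu|\cdot-\bar w|^2$, which is $\nu$-strongly convex with minimizer $y$.

Write $s=s_\Phi(\hat w)$. Strong convexity gives $|\hat w-\bar w|\le(s+\gamma/2)/\nu$. If $s<G/2$, then $\hat w$ is interior to $\mathcal B$, and $s_F(\hat w)\le s+2\nu|\hat w-\bar w|\le3s+\gamma$. Otherwise $s_F(\hat w)\le G\le2s$. Taking expectations proves the claim.
\end{proof}

\section{Proofs for Section~\ref{sec:dimfree}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

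The hypothesis forces $K>128$. Set
\[
p:=\frac{4\epsilon^2}{G^2}\le\frac12,\qquad\alpha:=\frac{pG}{H},\qquad N:=\min\Big\{d,\Big\lfloor\frac{\kappa^2}{4p}\Big\rfloor\Big\}.
\]
Then $pN\ge K/8$ and $\alpha^2N\le D^2$. Let $\theta\in\{\pm\alpha\}^N\times\{0\}^{d-N}$. Let $U$ contain each element of $[N]$ independently with probability $p$, and let $P_U$ be the projection onto those coordinates. An example is $z=(U,P_U\theta)$, and its loss is
\[
f(w;z):=\psi(P_Uw-P_U\theta),\qquad
\psi(v):=\begin{cases}G|v|^2/(2\alpha),&|v|\le\alpha,\\ G(|v|-\alpha/2),&|v|>\alpha.\end{cases}
\]
The loss is convex, differentiable and $G$-Lipschitz, so the gradient variance is at most $G^2$. The point $\theta$ minimizes $F$, and $|\theta|\le D$. Since $\psi$ is $(G/\alpha)$-smooth,
\[
0\le F(w+h)-F(w)-\langle\nabla F(w),h\rangle\le\frac{G}{2\alpha}\E|P_Uh|^2\le\frac H2|h|^2.
\]
Hence $\nabla F$ is $H$-Lipschitz, and this is a $(G,H,D)$-problem. The next lemma shows that the gradient is large at every point with many wrong coordinates, however uneven the errors are.

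\begin{lemma}\label{lem:sharp}
Let $J(w):=\{j\le N:|w_j-\theta_j|\ge\alpha\}$. Then $|\nabla F(w)|^2\ge2\epsilon^2\big(1-e^{-2p|J(w)|}\big)$.
\end{lemma}

\begin{proof}
Put $v=w-\theta$ and $c(U):=G/\max\{\alpha,|P_Uv|\}$. The set function $c$ is positive and nonincreasing, and $\nabla f(w;z)=c(U)P_Uv$. So $\partial_jF(w)=p\,v_j\,\E\,c(U\cup\{j\})$ for $j\le N$.

Let $U'$ be an independent copy of $U$, and let $V=U\cup U'$. This set contains each index independently with probability $p'=2p-p^2\le2p$. By monotonicity of $c$,
\begin{align*}
(\partial_jF(w))^2&=p^2v_j^2\,\E\big[c(U\cup\{j\})\,c(U'\cup\{j\})\big]\\
&\ge p^2v_j^2\,\E\big[c(V\cup\{j\})^2\big]
=\frac{p^2}{p'}\,\E\big[v_j^2\,\ind\{j\in V\}\,c(V)^2\big].
\end{align*}
Summing over $j$ gives $|\nabla F(w)|^2\ge\frac p2\E[|P_Vv|^2c(V)^2]$. If $V$ meets $J(w)$, then $|P_Vv|\,c(V)=G$. This happens with probability $1-(1-p)^{2|J(w)|}\ge1-e^{-2p|J(w)|}$. Finally, $pG^2/2=2\epsilon^2$.
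\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $\theta$ uniformly. Call $j\le N$ \emph{unseen} if it belongs to none of the $n$ sampled sets. Given the sample and the learner's randomness, the signs of $\theta$ on the unseen coordinates are independent and uniform. Let $X$ count the unseen $j$ for which $\hat w_j$ and $\theta_j$ have different signs, with zero counted as positive. Then $X$ is binomial with parameters $N$ and $(1-p)^n/2$, and $|J(\hat w)|\ge X$.

Since $1-p\ge e^{-2p}$ and $2pn\le\log(K/128)$,
\[
\E X\ge\frac N2\cdot\frac{128}K\ge\frac8p\ge16.
\]
Chebyshev's inequality gives $\Pr(X<\E X/2)\le4/\E X\le1/4$. So with probability at least $3/4$ we have $|J(\hat w)|\ge4/p$, and Lemma~\ref{lem:sharp} gives $|\nabla F(\hat w)|\ge\epsilon\sqrt{2(1-e^{-8})}\ge1.4\,\epsilon$. This probability is an average over $\theta$, so the bound holds for at least one fixed $\theta$.
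\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
For $k\ge1$ let $y_k$ minimize $F+\frac{\lambda_k}2|\cdot-w_{k-1}|^2$, and let $y_0=w^*$. Put $g_k=\nabla F(y_k)$ and $e_k=w_k-y_k$. Then $g_0=0$, $|e_0|\le D$, and $g_k=\lambda_k(w_{k-1}-y_k)$ for $k\ge1$.

The objective in \eqref{eq:prox} is $\lambda_k$-strongly convex, and its gradient at $y_k$ is $\frac1B\sum_{z\in S_k}\nabla f(y_k;z)-\nabla F(y_k)$. Since $y_k$ is independent of $S_k$,
\begin{equation}\label{eq:proxerror}
\lambda_k^2\,\E|e_k|^2\le\sigma^2/B\qquad(k\ge1).
\end{equation}
Next, $\lambda_{k+1}(y_{k+1}-y_k)=\lambda_{k+1}e_k-g_{k+1}$. Monotonicity of $\nabla F$ gives $\langle g_{k+1}-g_k,g_{k+1}\rangle\le\langle g_{k+1}-g_k,\lambda_{k+1}e_k\rangle$. Twice the left side equals $|g_{k+1}|^2-|g_k|^2+|g_{k+1}-g_k|^2$. Twice the right side is at most $|g_{k+1}-g_k|^2+\lambda_{k+1}^2|e_k|^2$. Hence
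\[
|g_{k+1}|^2\le|g_k|^2+\lambda_{k+1}^2|e_k|^2.
\]
Sum over $k$, using $\lambda_1D=\epsilon/2$, $\lambda_{k+1}=2\lambda_k$ and \eqref{eq:proxerror}. This gives $\E|g_T|^2\le\epsilon^2/4+4T\sigma^2/B$. Finally $\lambda_T\ge H$, so
\[
\E|\nabla F(w_T)|\le\E|g_T|+H\,\E|e_T|\le\frac\epsilon2+3\sigma\sqrt{\frac TB}\le\epsilon.\qedhere
\]
\end{proof}

\section{Proofs of Preliminary Lemmas}\label{app:prelim-proofs}

\subsection{Proof of Lemma~\ref{lem:det}}

\begin{proof}
(a) Let $C=[A_1^{1/2},\dots,A_n^{1/2}]$, a $d\times nd$ matrix with $CC^\top=\sum_iA_i$. By the Cauchy--Binet formula, $\det(CC^\top)$ is the sum of the squares of the $d\times d$ minors of $C$. Each minor takes its columns from at most $d$ blocks. Let $Q_I$ be the sum of the squared minors whose set of blocks is exactly $I$.

(b) The eigenvalues $\eta_1,\dots,\eta_d$ of $A^{-1/2}A_iA^{-1/2}$ lie in $[0,1]$. So
\[
\frac{\det(A-A_i)}{\det A}=\prod_j(1-\eta_j)\ge1-\sum_j\eta_j=1-\tr(A^{-1}A_i).
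\]
Sum over $i$ and use $\tr(A^{-1}\sum_iA_i)\le d$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mgf}}

\begin{proof}
Let $\E_i$ denote expectation given $X_1,\dots,X_i$, and let $V_i=\E_i[\psi(X)-\psi(X-X_i)]$. Then $|V_i|\le\beta\|X_i\|_*$. Since $X-X_i$ does not involve $X_i$, the martingale difference $Z_i:=\E_i\psi(X)-\E_{i-1}\psi(X)$ equals $V_i-\E_{i-1}V_i$. Thus $|Z_i|\le2\beta G\le1$ and $\E_{i-1}Z_i^2\le\beta^2M$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E_{i-1}e^{Z_i}\le e^{\beta^2M}$. Iterating over $i$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}

\begin{proof}
An admissible $r$ is bounded below. So $\underline r_k(w):=\inf_y\{r(y)+\sqrt k\,|w-y|\}$ is finite, convex and $\sqrt k$-Lipschitz, and it increases pointwise to $r$ because $r$ is closed. By the growth of $r$, there are constants $C_k$ with $\underline r_k(w)\ge\sqrt k\,|w|-C_k$. Define $r_k:=\underline r_k*\phi_k+|\cdot|^2/k$. Then $(f_k,r_k)$ is regular. Jensen's inequality and the Lipschitz property give
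\[
\underline r_k\le r_k\le r+k^{-1/2}+|\cdot|^2/k.
\]

Let $h$ be any convex Lipschitz function, and put $\Psi=h+r$ and $\Psi_k=h*\phi_k+r_k$. We have $h*\phi_k\ge h$, and $h*\phi_k\to h$ uniformly. Consequently,
\begin{equation}\label{eq:epi}
\limsup_k\Psi_k(y)\le\Psi(y)\ \text{ for all }y,\qquad\liminf_k\Psi_k(x_k)\ge\Psi(x)\ \text{ whenever }x_k\to x.
\end{equation}
For the second statement, use $\Psi_k\ge h+\underline r_j$ for $k\ge j$, let $k\to\infty$, and then let $j\to\infty$. The same argument applies along subsequences.

First take $h=\frac1n\big(\sum_if(\cdot;z_i)-\langle b,\cdot\rangle\big)$. Convolution with $\phi_k$ preserves linear functions, so $\hat w_k$ minimizes $\Psi_k$. For $j$ large, $h+\underline r_j$ is coercive, so the sequence $\hat w_k$ is bounded. By \eqref{eq:epi}, each of its cluster points minimizes $\Psi$. That minimizer is almost surely unique, so $\hat w_k\to\hat w$.

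Now take $h=F$, so that $\Psi_k=\Phi_k$. If $\liminf_k\|\nabla\Phi_k(\hat w_k)\|_*$ is finite, pass to a subsequence that attains it and along which $\nabla\Phi_k(\hat w_k)\to g$. For every $y$,
\[
\Phi_k(y)\ge\Phi_k(\hat w_k)+\langle\nabla\Phi_k(\hat w_k),y-\hat w_k\rangle.
\]
Taking limits with \eqref{eq:epi} gives $\Phi(y)\ge\Phi(\hat w)+\langle g,y-\hat w\rangle$. So $g\in\partial\Phi(\hat w)$, as required.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reg}}

\begin{proof}
Write an element of $\partial\Psi(w)$ of least dual norm as $e=g+v$, where $g\in\partial h(w)$, $\|v\|_*=\lambda\|w\|$ and $\langle v,w\rangle=\lambda\|w\|^2$. Let $g^\circ\in\partial h(w^\circ)$ have least dual norm, and put $s=\|e\|_*+\|g^\circ\|_*$. Monotonicity gives $\langle g-g^\circ,w-w^\circ\rangle\ge0$, so
\[
\lambda\|w\|(\|w\|-D)\le\langle v,w-w^\circ\rangle\le\langle e-g^\circ,w-w^\circ\rangle\le s\,(\|w\|+D).
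\]
If $\|w\|>3D$, this implies $\lambda\|w\|\le2s$. In all cases, therefore, $\|g\|_*\le\|e\|_*+\lambda\|w\|\le\|e\|_*+2s+3\lambda D$.
\end{proof}

\end{document}
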